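\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.9cm]{geometry}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf 1}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}

\title[Aggregation paradoxes through small Markov chains]
{Aggregation paradoxes through small Markov chains:\\ the optimal order of the number of states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A load-sharing model for $m$ lifetimes is a Markov chain with $2^m$ states. De Santis and Spizzichino proved that these models produce every strict ranking pattern of winning probabilities. We determine, up to a constant factor, how far the state space can be reduced when the lifetimes are first hitting times of arbitrary target sets of a finite Markov chain. Every strict pattern is produced with $O(\sqrt{2^m\log m})$ states, and almost every strict pattern needs at least $(1-o(1))\sqrt{2^m\log_2 m}$. If the target sets cannot be left, some pattern needs at least $2^m-1$ states. We also find, up to factors polynomial in $m$, the worst-case number of states needed to prescribe exactly the winning probabilities ($2^m$) or the law of the order of failures ($\sqrt{m!}$).
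\end{abstract}

\maketitle

\section{Introduction}

In reliability theory, dependence among the lifetimes $X_1,\ldots,X_m$ of the components of a system is often described by a finite Markov chain. Component $i$ is down when the chain is in a given set of states $\Gamma_i$, and $X_i$ is the first time at which this happens. If the sets $\Gamma_i$ cannot be left, one obtains the multivariate phase-type distributions of \cite{ALSS}. If they can, one obtains the times of first failure in a repairable system; the joint laws of such hitting times are studied in \cite{BJS}. A time-homogeneous \emph{load-sharing model} is the case in which the state is just the set of failed components and there are no repairs. It has $2^m$ states.

For $A\subseteq[m]=\{1,\ldots,m\}$ and $j\in A$, let $\alpha_j(A)$ be the probability that $j$ is the first component of $A$ to fail. These \emph{winning probabilities} rank the elements of each set $A$, and the list of all the rankings is called a \emph{ranking pattern}. The pattern is \emph{strict} if it has no ties. Rankings of different sets may conflict, as they do for intransitive dice and in Condorcet's paradox. In voting theory, McGarvey \cite{McG} showed that the rankings of the pairs can be arbitrary, and Saari \cite{Saari} showed the same for the plurality rankings of all the subsets.

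De Santis and Spizzichino \cite{DS1} gave an explicit load-sharing model for every strict ranking pattern. They extended the existence result to patterns with ties in \cite{DS2}. They also showed in \cite{DS1} that every law of the order of failures comes from an \emph{order-dependent} load-sharing model, which is a chain with more than $m!$ states. For the rankings of pairs alone, a different construction by hitting times is due to De Santis \cite{D}.

Here we ask how far these models can be reduced in size. Our main result is that the number of states needed to produce an arbitrary strict ranking pattern has the exact order
\[
\sqrt{2^m\log m}.
\]
We know of no earlier construction for arbitrary patterns with $o(2^m)$ states, and of no earlier lower bound. The answer is smaller than a count of parameters suggests. The winning probabilities have about $m2^{m-1}$ degrees of freedom, whereas our chains have only $O(2^m\log m)$ transition probabilities. Thus the construction cannot adjust the winning probabilities one at a time, as is done in \cite{DS1}. Instead, each transition probability has to carry on average a number of bits of order $m$.

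Several of our tools come from complexity theory. The lower bound is an application of Warren's theorem \cite{W}. The simulation of signed weights by probabilities goes back to Turakainen \cite{T}. Storing a table between two binary trees is the idea behind Lupanov's contact-rectifier circuits \cite{L56}, and his threshold circuits \cite{L73} are a classical case of real parameters that each carry many bits. A Markov chain has no threshold gates with which to extract such bits, and the main work of this paper is to extract them by other means.

The paper is arranged as follows. Section~\ref{sec2} fixes the notation and defines the size of a model. Section~\ref{sec3} treats three more restrictive problems. Without repairs, some strict pattern needs at least $2^m-1$ states (Proposition~\ref{irrev}). Up to factors polynomial in $m$, the worst-case size is $\sqrt{m!}$ for a prescribed law of the order of failures (Theorem~\ref{laws}) and $2^m$ for prescribed winning probabilities (Theorem~\ref{exact}). Section~\ref{sec4}, whose proofs do not depend on Section~\ref{sec3}, contains the main result (Theorems~\ref{upper} and~\ref{lower}). Section~\ref{sec5} discusses its meaning and what remains open.

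\section{Notation, preliminaries, and statement of the problem}\label{sec2}

Throughout, $m\ge2$, $\log$ is the logarithm to base $2$, and $\Pi_m$ is the set of permutations of $[m]$. Let $X_1,\ldots,X_m$ be non-negative random variables that are almost surely distinct. The \emph{order of failures} $(J_1,\ldots,J_m)\in\Pi_m$ is defined by $X_{J_1}<\cdots<X_{J_m}$, and the sets $[m]\setminus\{J_1,\ldots,J_r\}$, $0\le r\le m$, are the \emph{survivor sets}. For $j\in A\subseteq[m]$ we put
\[
\alpha_j(A)=\PP\big(X_j=\min_{i\in A}X_i\big).
\]

We follow the terminology of \cite{DS1}. A \emph{ranking pattern} $\bs$ assigns a rank $\sigma(A,j)\in[\,|A|\,]$ to each element $j$ of each set $A\subseteq[m]$ with $|A|\ge2$. It is \emph{strict} if every $\sigma(A,\cdot)$ is a bijection, and $\hat\Sigma^{(m)}$ is the set of strict patterns. The lifetimes are \emph{$p$-concordant} with $\bs$ if
\[
\sigma(A,i)<\sigma(A,j)\iff\alpha_i(A)>\alpha_j(A)\qquad\text{for all $A$ and all }i,j\in A .
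\]

\begin{definition}\label{model}
A \emph{Markov model of size $N$} consists of a time-homogeneous Markov chain $(Z_n)_{n\ge0}$ with $N$ states, transition matrix $P$ and initial state $z_0$, together with \emph{target sets} $\Gamma_1,\ldots,\Gamma_m$ of states, none containing $z_0$, such that the times
\[
X_i=\min\{n:Z_n\in\Gamma_i\},\qquad i\in[m],
\]
are almost surely finite and distinct. The model is \emph{irreversible} if $P(z,\Gamma_i)=1$ whenever $z\in\Gamma_i$. We write $N(\bs)$ for the least size of a Markov model that is $p$-concordant with $\bs$.
\end{definition}

A random initial state costs one more state. Continuous time changes nothing, since the order of failures depends only on the jump chain, and a discrete chain can be run at the times of a Poisson process.

\begin{example}
In a load-sharing model, component $j$ fails at a constant rate $\mu_j(I)$ while $I$ is the set of failed components. The jump chain moves from $I$ to $I\cup\{j\}$ with probability proportional to $\mu_j(I)$. With $\Gamma_i=\{I:i\in I\}$, this is an irreversible model of size $2^m$. So the main theorem of \cite{DS1} gives $N(\bs)\le2^m$ for $\bs\in\hat\Sigma^{(m)}$. In an order-dependent model the state is the ordered list of failed components.
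\end{example}

For $j\in B$, let $\varphi_j(B)$ be the probability that $B$ is a survivor set and that $j$ is the first element of $B$ to fail. Decomposing according to the survivor set just before the failure of $j$, and then applying M\"obius inversion, we get
\begin{equation}\label{BM}
\alpha_j(A)=\sum_{B\supseteq A}\varphi_j(B),\qquad
\varphi_j(B)=\sum_{A\supseteq B}(-1)^{|A\setminus B|}\alpha_j(A).
\end{equation}
The $\varphi_j(B)$ are the Block--Marschak polynomials of random utility theory.

\begin{rem}\label{falm}
The winning probabilities of any lifetimes without ties are those of a load-sharing model. This is the construction behind Falmagne's theorem \cite{Fa,Fi}. Take $\mu_j([m]\setminus B)=\varphi_j(B)$, and use arbitrary positive rates at the sets $B$ where these all vanish. For $\emptyset\ne B\ne[m]$, both $\sum_{j\in B}\varphi_j(B)$ and $\sum_{i\notin B}\varphi_i(B\cup\{i\})$ equal the probability that $B$ is a survivor set. By downward induction on $|B|$, the load-sharing model therefore has the same $\varphi$, and hence the same $\alpha$.
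\end{rem}

\section{Irreversible models and exact representations}\label{sec3}

We first check that load-sharing models are essentially the smallest ones if repairs are excluded. The argument is the one that Minsky and Papert \cite{MP} used for the parity function.

\begin{prop}\label{irrev}
Let $\bs$ rank the elements of $A$ in increasing order when $|A|$ is even, and in decreasing order when $|A|$ is odd. Every irreversible model that is $p$-concordant with $\bs$ has size at least $2^m-1$.
\end{prop}

\begin{proof}
Let $i<j$ belong to $B$. For every $A\supseteq B$ we have $(-1)^{|A|}(\alpha_i(A)-\alpha_j(A))>0$, so \eqref{BM} gives $(-1)^{|B|}(\varphi_i(B)-\varphi_j(B))>0$. Hence every $B$ with $|B|\ge2$ is a survivor set with positive probability. The same is true of $\emptyset$, and of $\{j\}$ for $j\ge2$, because $\varphi_1(\{1,j\})>0$. In an irreversible model the current state determines the current survivor set.
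\end{proof}

With repairs, the order-dependent models of \cite{DS1} can be replaced by models of roughly the square root of their size.

\begin{theorem}\label{laws}
Every probability distribution $\rho$ on $\Pi_m$ is the law of the order of failures in a Markov model of size $O\big(m^{3/2}(\log m)\sqrt{m!}\big)$. For Lebesgue-almost every $\rho$, size at least $\sqrt{m!}$ is necessary.
\end{theorem}

\begin{proof}
Let $t$ be the largest element of $[m-1]$ with $t!\le\sqrt{(m-1)!}$. Then $t!>\sqrt{(m-1)!}/m$. As in \cite{Sp}, draw $L=t!\lceil m\ln m\rceil$ independent uniform permutations. A given list of $t$ distinct elements is a subsequence of none of them with probability at most $m^{-m}$, and there are fewer than $m^m$ such lists. So we can fix $L$ permutations that contain every such list as a subsequence.

The states are the lists of at most $m-t$ distinct elements, each non-empty list being labelled by its last element, together with $L$ deterministic paths of $m$ states whose labels spell the $L$ permutations. The last state of each path is absorbing, and $\Gamma_i$ is the set of states labelled $i$. The chain starts from the empty list and extends it according to the conditional probabilities of $\rho$. At length $m-t$ it draws the order of the other $t$ elements from the conditional law given by $\rho$, and jumps to the start of a path containing that order. Then the order of failures has law $\rho$. The size is at most $2m!/t!+mL$, which is within the stated bound.

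For the lower bound fix $N$, $z_0$, the target sets, and the set of positive entries of $P$. The state $Z_n$, together with the ordered list of the targets already hit, is a finite Markov chain. Its absorption probabilities give the law of $(J_1,\ldots,J_m)$, which is therefore a smooth function of at most $N(N-1)$ free parameters. If $N^2<m!$, then $N(N-1)<m!-1$, so the image is a null subset of the simplex. There are only finitely many such images.
\end{proof}

One might expect a similar saving in Remark~\ref{falm}. The next theorem shows that there is none.

\begin{theorem}\label{exact}
There is an absolute constant $c>0$ such that, for every $m\ge2$, some lifetimes without ties have winning probabilities that cannot be reproduced by any Markov model of size less than $c\,2^m/(m^{5/2}\log m)$.
\end{theorem}

We need a lemma. Put $k=\lfloor m/2\rfloor+1$, and let $\gamma$ select an element $\gamma(B)\in B$ from each non-empty $B\subseteq[m]$ with $|B|\le k$. Repeatedly removing the selected element lists $B$ in an order $\pi_B=(\gamma(B),\gamma(B\setminus\{\gamma(B)\}),\ldots)$. Say that $\tau\in\Pi_m$ \emph{fits} $B$ if $\pi_B$ is a subsequence of $\tau$.

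\begin{lemma}\label{fit}
One can choose $\gamma$ so that every $\tau\in\Pi_m$ fits at most $(k+1)\ln(2^m m!)$ sets of size $k$.
\end{lemma}

\begin{proof}
Choose the $\gamma(B)$ independently and uniformly, and let $Y$ be the number of $k$-sets that a fixed $\tau$ fits. It suffices to prove that $\EE(1+1/k)^Y\le2^m$. Indeed, since $\ln(1+1/k)>1/(k+1)$, Markov's inequality then gives $\PP(Y>(k+1)\ln(2^mm!))<1/m!$.

By symmetry we may take $\tau=(1,\ldots,m)$. Arrange the non-empty sets of size at most $k$ in a forest, whose roots are the singletons and in which the parent of $C$ is $C\setminus\{\min C\}$. Call $C$ \emph{kept} if $\gamma(C)=\min C$. These events are independent, with probabilities $1/|C|$, and $\tau$ fits $C$ exactly when $C$ and all its ancestors are kept.

Define $Y_B=1$ if $|B|=k$, and otherwise let $Y_B$ be the sum of $Y_C$ over the kept children $C$ of $B$. Then $Y=\sum_iY_{\{i\}}$, and the terms are independent. For $|B|=l$,
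\[
\EE Y_B=\binom{\min B-1}{k-l}\frac{l!}{k!}\le\beta_l:=\binom{m-l}{k-l}\frac{l!}{k!}.
\]
We have $\beta_k=1$ and, for $2\le l\le k$,
\[
\frac{\beta_{l-1}}{\beta_l}=\frac{m-l+1}{l(k-l+1)}\le\frac{2k-l}{l(k-l+1)}\le1,
\]
because $l(k-l+1)-(2k-l)=(l-2)(k-l)$. Hence $\EE Y_B\le1$.

We show by downward induction on $l$ that $\EE(1+1/k)^{Y_B}\le1+\EE Y_B/l$. This is an equality for $l=k$. For $l<k$, with $C$ ranging over the children of $B$, we have $\EE Y_B=\sum_C\EE Y_C/(l+1)$, and so
\[
\EE(1+1/k)^{Y_B}\le\prod_C\Big(1+\frac{\EE Y_C}{(l+1)^2}\Big)
\le\exp\Big(\frac{\EE Y_B}{l+1}\Big)\le1+\frac{\EE Y_B}{l}.
\]
The last step uses convexity, $\EE Y_B\le1$, and $e^{1/(l+1)}\le1+1/l$. Each of the $m$ roots thus contributes a factor of at most $2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{exact}]
Take $\gamma$ from Lemma~\ref{fit}. Let $(J_1,\ldots,J_{m-k})$ be a uniform ordered sample from $[m]$, and let the remaining set $B$ fail in the order $\pi_B$. Then every $k$-set is a survivor set with positive probability, and $\varphi_j(C)=0$ whenever $|C|\le k$ and $j\ne\gamma(C)$. By \eqref{BM}, a Markov model with the same winning probabilities has the same two properties. In particular, its surviving $k$-set $B$ almost surely fails in the order $\pi_B$.

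Stop this model when exactly $m-k$ targets have been hit. For each $k$-set $B$, choose a state $z(B)$ at which the chain stops, with survivor set $B$, with positive probability. By the strong Markov property, the chain started at $z(B)$ almost surely hits the targets of $B$ at distinct finite times, in the order $\pi_B$.

Fix a state $z$. Some trajectory from $z$ has this property for all the sets $B$ with $z(B)=z$ at once. Order $[m]$ by the hitting times along this trajectory, allowing the value $\infty$ and breaking ties arbitrarily. The resulting permutation fits all these sets. So the number of states is at least $\binom mk/\big((k+1)\ln(2^mm!)\big)$, and Stirling's formula completes the proof.
\end{proof}

\section{Construction of small Markov models concordant with ranking patterns}\label{sec4}

When only the rankings are prescribed and repairs are allowed, the order of magnitude can be determined exactly.

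\begin{theorem}\label{upper}
There is an absolute constant $C$ such that, for all $m\ge2$ and all $\bs\in\hat\Sigma^{(m)}$,
\[
N(\bs)\le C\sqrt{2^m\log m}.
\]
\end{theorem}

\begin{theorem}\label{lower}
For every $\delta\in(0,1)$, the proportion of patterns $\bs\in\hat\Sigma^{(m)}$ with
\[
N(\bs)\le(1-\delta)\sqrt{2^m\log m}
\]
tends to $0$ as $m\to\infty$.
\end{theorem}

Three lemmas precede the proofs. The first allows us to work with weights of either sign.

\begin{definition}
A \emph{network} consists of a finite set $V$ of nodes, each with a label in $\{0,1,\ldots,m\}$, distinct nodes $s,t_1,\ldots,t_m$ of label $0$ (the source and the sinks), and a real matrix $W$ indexed by $V$ such that
\[
W(t_j,\cdot)=0\quad(j\in[m]),\qquad\sum_{w\in V}|W(v,w)|\le\frac1m\quad(v\in V).
\]
The weight of a walk is the product of the entries of $W$ along it. A walk is \emph{$A$-open} if none of its nodes has a label in $A$. We write $F_j(A)$ for the total weight of the $A$-open walks from $s$ to $t_j$. This sum converges absolutely.
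\end{definition}

\begin{lemma}\label{signed}
For every network there is a Markov model of size $2|V|+m$ in which
\[
\alpha_i(A)-\alpha_j(A)=\frac{F_i(A)-F_j(A)}{m}\qquad\text{for all $A$ and all }i,j\in A.
\]
\end{lemma}

\begin{proof}
The states are the pairs $(v,\eta)\in V\times\{\pm1\}$, with the label of $v$, and further states $o_1,\ldots,o_m$, where $o_i$ has label $i$. The initial state is $(s,+1)$, and $\Gamma_i$ is the set of states with label $i$. The transitions are as follows.
\begin{itemize}
\item Suppose that $v$ is not a sink, and let $y_i$ be the sum of $|W(v,w)|$ over the nodes $w$ of label $i$, for $0\le i\le m$. From $(v,\eta)$ the chain goes to $(w,\eta\operatorname{sgn}W(v,w))$ with probability $|W(v,w)|$, and to $o_i$ with probability $(1-y_0)/m-y_i$. The latter is non-negative because $y_0+y_i\le1/m$.
\item From $(t_j,\eta)$ it goes to $o_i$ with probability $\frac1m\big(1+\eta(\one_{i=j}-\frac1m)\big)$.
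\item From $o_j$ it goes to each $o_i$ with probability $1/m$.
\end{itemize}
At every step the chain moves into $\{o_1,\ldots,o_m\}$ with probability at least $1/2$, so the hitting times have finite means. They are distinct because the target sets are disjoint.

Let $G(z)$ be the expected number of visits to $z$ strictly before time $\min_{i\in A}X_i$. Then $\alpha_i(A)=\sum_zG(z)P(z,\Gamma_i)$ for $i\in A$. Unless $z$ is a copy of a sink, $P(z,\Gamma_i)$ does not depend on $i$. Therefore
\[
\alpha_i(A)-\alpha_j(A)=\frac1m\sum_{\eta=\pm1}\eta\,\big(G(t_i,\eta)-G(t_j,\eta)\big).
\]
Finally $\sum_\eta\eta\,G(t_j,\eta)=F_j(A)$, since $\eta$ records the sign of the weight of the walk followed so far.
\end{proof}

Next we allow the weights to depend on $A$. Identify $A$ with the vector $x\in\{0,1\}^m$ given by $x_i=\one_{i\notin A}$, and write $x_I$ for its restriction to $I\subseteq[m]$.

\begin{definition}
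A \emph{scheme} consists of a finite set $V_0$ containing $s,t_1,\ldots,t_m$ and a finite list of tables. A \emph{table} is given by sets $U,U'\subseteq V_0$, with no sink in $U$, disjoint non-empty sets $I,I'\subseteq[m]$, and real \emph{entries}
\[
f(u,u';\xi,\xi'),\qquad u\in U,\ u'\in U',\ \xi\in\{0,1\}^I,\ \xi'\in\{0,1\}^{I'}.
\]
The \emph{cost} of the table is $3(|U|2^{|I|}+|U'|2^{|I'|})$. The cost of the scheme is $|V_0|$ plus the costs of its tables. We let $W_x(u,u')$ be the sum of $f(u,u';x_I,x_{I'})$ over the tables with $(u,u')\in U\times U'$, and put
\[
H_j(x)=\sum_{n\ge0}W_x^{\,n}(s,t_j).
\]
\end{definition}

\begin{lemma}\label{tables}
Suppose that a scheme has cost $\Lambda$, and that all its entries are at most $(m\Lambda)^{-2m-1}$ in absolute value. Then there is a Markov model of size at most $3\Lambda$ in which $\alpha_i(A)-\alpha_j(A)=(H_i(x)-H_j(x))/m$ for all $A$ and all $i,j\in A$.
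\end{lemma}

\begin{proof}
Put $\kappa=1/(m\Lambda)$, and give the nodes of $V_0$ the label $0$. To \emph{split} a node $u$ on the coordinate $i$, add a node $g$ of label $i$ and two nodes $u^0,u^1$ of label $0$, with
\[
W(u,g)=W(g,u^1)=\kappa,\qquad W(g,u^0)=-\kappa,\qquad W(u,u^0)=\kappa^2.
\]
The $A$-open walks along these edges have total weight $\kappa^2x_i$ from $u$ to $u^1$, and $\kappa^2(1-x_i)$ from $u$ to $u^0$. Splitting successively on the coordinates in $I$ uses fewer than $3\cdot2^{|I|}$ new nodes. It produces leaves $u^\xi$, $\xi\in\{0,1\}^I$, with total weight $\kappa^{2|I|}\one_{x_I=\xi}$ from $u$ to $u^\xi$.

For each table, attach a new structure of this kind to each $u\in U$. To each $u'\in U'$ attach the corresponding structure for $I'$, with all edges reversed. Join the leaf $u^\xi$ to the leaf $(u')^{\xi'}$ by an edge of weight $\kappa^{-2(|I|+|I'|)}f(u,u';\xi,\xi')$. There are now at most $\Lambda$ nodes, and every edge has weight at most $\kappa$ in absolute value. So we have a network.

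The $A$-open walks of positive length from $u\in V_0$ to $u'\in V_0$, with no intermediate node in $V_0$, have total weight $W_x(u,u')$. Cutting each walk at its visits to $V_0$, which absolute convergence permits, gives $F_j(A)=H_j(x)$. Now apply Lemma~\ref{signed}, noting that $m\le\Lambda$.
\end{proof}

A single table already gives a bound that comes within a polynomial factor of Theorem~\ref{upper}.

\begin{corollary}\label{weak}
Every ranking pattern, strict or not, satisfies $N(\bs)=O(\sqrt{m2^m})$.
\end{corollary}

\begin{proof}
Use one table with $U=\{s\}$ and $U'=\{t_1,\ldots,t_m\}$, where $I\cup I'=[m]$ and $2^{|I|}$ is of order $\sqrt{m2^m}$. Take $W_x(s,t_j)=-\varepsilon\,\sigma(A,j)$ where this rank is defined, and $0$ elsewhere, with $\varepsilon>0$ small.
\end{proof}

To go further, we must describe the ranking of each set with $O(\log m)$ entries. We shall write the vector of ranks as a signed sum of $O(\log m)$ vectors from a fixed list. Within a group of sets, each position in the list will be used by at most one set, and an entry of the table will record \emph{which} set uses it.

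From now on $m$ is large. Put
\begin{equation}\label{param}
b=\Big\lfloor\frac{m}{10\log m}\Big\rfloor,\qquad K_0=m^{2b},\qquad R=2\lceil m/b\rceil,\qquad K=RK_0,
\end{equation}
and let $Q$ and $D$ be the powers of $2$ such that
\begin{equation}\label{QD}
K_0/8<Q\le K_0/4,\qquad K\le D<2K.
\end{equation}
Thus $R=O(\log m)$ and $m^2\le K_0\le2^{m/5}$. Divide $[K]$ into consecutive intervals $L_1,\ldots,L_R$ of length $K_0$.

\begin{lemma}\label{dict}
There are vectors $a_1,\ldots,a_K\in\mathbb R^m$ with the following property. For any $v_1,\ldots,v_Q\in\{0,\ldots,m\}^m$ there are injective maps $k_r:[Q]\to L_r$, $r\in[R]$, such that
\[
v_q=\sum_{r=1}^R(-1)^r a_{k_r(q)}\qquad\text{for all }q\in[Q].
\]
\end{lemma}

\begin{proof}
Pad the vectors $v_q$ with zeros to length $bR/2$, and divide the coordinates into $R/2$ blocks of size $b$. The added coordinates are discarded at the end. Let each of the lists $(a_k)_{k\in L_{2i-1}}$ and $(a_k)_{k\in L_{2i}}$ enumerate the $K_0$ vectors that lie in $[m^2]^b$ on block $i$ and vanish elsewhere.

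Fix $i$, and let $v_q'$ be the restriction of $v_q$ to block $i$. We need distinct $w_1,\ldots,w_Q\in[m^2]^b$ such that the vectors $w_q+v'_q$ are also distinct elements of $[m^2]^b$. Choose them in turn. The number of $w\in[m^2]^b$ with $w+v_q'\in[m^2]^b$ is at least
\[
(m^2-m)^b\ge K_0(1-b/m)\ge K_0/2,
\]
and the earlier choices exclude at most $2(Q-1)<K_0/2$ of them. Let $k_{2i-1}(q)$ be the index of $w_q$, and let $k_{2i}(q)$ be the index of $w_q+v_q'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
By Corollary~\ref{weak} we may assume that $m$ is large. Define $v(x)\in\{0,\ldots,m\}^m$ by $v(x)_j=m-\sigma(A,j)$ if $|A|\ge2$ and $j\in A$, and by $v(x)_j=0$ otherwise. We shall construct a scheme in which, for each $x$, a positive multiple of the vector $H(x)$ differs from $v(x)$ by less than $1/2$ in every coordinate. Since $\bs$ is strict, the model given by Lemma~\ref{tables} will then be $p$-concordant with $\bs$.

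\smallskip
\emph{Step 1: encoding the pattern.}
Since $DQ=O(2^{2m/5}\log m)$, we can write $2^m=YY'DQ$ with powers of two $2\le Y\le Y'\le2Y$. Partition $[m]$ into sets $I_1,\ldots,I_4$ of sizes $\log Y$, $\log Y'$, $\log D$, $\log Q$. Numbering the possible restrictions of $x$ to these sets, we write
\[
x=(y,y',d,q)\in[Y]\times[Y']\times[D]\times[Q].
\]
For each $(y,y',d)$, apply Lemma~\ref{dict} to the $Q$ vectors $v(y,y',d,q)$. We obtain indices $k_r(x)\in L_r$, injective in $q$, with $v(x)=\sum_r(-1)^ra_{k_r(x)}$. For $k\in L_r$, let $\theta_k(y,y',d)$ be the unique $q$ such that $k_r(y,y',d,q)=k$, or $0$ if there is none.

Put $p_r=\min L_r$ and
\[
\pi_{r,l}(x)=\prod_{k=p_r}^{l-1}\big(\theta_k(y,y',d)-q\big),\qquad p_r\le l\le K.
\]
For $k\in L_r$, the factor $\theta_k(y,y',d)-q$ vanishes exactly when $k=k_r(x)$. So $\pi_{r,l}(x)\ne0$ for $l=k_r(x)$, and $\pi_{r,l}(x)=0$ for $l>k_r(x)$. For $T>1$ define
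\begin{equation}\label{wdef}
\lambda_r(x)=\frac{(-1)^r}{T^{k_r(x)}\,\pi_{r,k_r(x)}(x)},\qquad
w(x)=\sum_{r=1}^R\lambda_r(x)\sum_{l=p_r}^K\pi_{r,l}(x)\,T^l a_l .
\end{equation}
As $T\to\infty$, the $r$th summand of $w(x)$ tends to $(-1)^ra_{k_r(x)}$. We fix $T$ so large that
\begin{equation}\label{close}
\|w(x)-v(x)\|_\infty<1/4\qquad\text{for all }x.
\end{equation}

\smallskip
\emph{Step 2: the scheme.}
The products $\pi_{r,l}$ can be computed along a path $u_1,\ldots,u_K$. We cannot afford a separate path for each value of $d$. We therefore store the data for the different values of $d$ on different diagonals of one matrix, at widely separated scales.

Let $0<\varepsilon<1$, and put $g_n=\varepsilon^{K^n}$ for $n\in[D]$. Let
\[
V_0=\{s,\ t_1,\ldots,t_m,\ u_1,\ldots,u_K,\ h_1,\ldots,h_{K+D}\}.
\]
There are three tables, and all entries not listed below are zero. The first table has $(I,I')=(I_1,I_2)$, so that it depends only on $(y,y')$. It gives
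\begin{equation}\label{T1}
W_x(u_k,h_{k+n})=\varepsilon^{-1}g_n\,\theta_k(y,y',n),\qquad k\in[K],\ n\in[D].
\end{equation}
The second has $(I,I')=(I_3,I_4)$, so that it depends only on $(d,q)$. It gives
\begin{equation}\label{T2}
\begin{aligned}
W_x(h_{l+d-1},u_l)&=\varepsilon, && l\in[K],\\
W_x(u_k,u_{k+1})&=-q\,g_d, && k\in[K-1],\\
W_x(u_l,t_j)&=g_d^{\,K+1-l}\,T^l\,(a_l)_j, && l\in[K],\ j\in[m].
\end{aligned}
\end{equation}
The third has $U=\{s\}$, $U'=\{u_{p_1},\ldots,u_{p_R}\}$ and $I\cup I'=[m]$, where $2^{|I|}$ is the least power of $2$ that is at least $\sqrt{R2^m}$. It gives
\begin{equation}\label{T3}
W_x(s,u_{p_r})=g_d^{\,p_r}\lambda_r(x),\qquad r\in[R].
\end{equation}

By \eqref{param} and \eqref{QD} we have $DQ\ge K^2/(8R)$. Hence $(Y')^2\le2YY'\le16R2^m/K^2$, and the first table costs
\[
3\big(KY+(K+D)Y'\big)\le12KY'\le48\sqrt{R2^m}.
\]
The second table and the set $V_0$ together cost $O(K^2)=O(2^{2m/5}\log^2m)$. The third table costs at most $9\sqrt{R2^m}$. So the cost of the scheme is $O(\sqrt{2^m\log m})$, and it does not depend on $\varepsilon$. All the entries tend to $0$ with $\varepsilon$. Thus Lemma~\ref{tables} applies when $\varepsilon$ is small.

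\smallskip
\emph{Step 3: evaluating the scheme.}
Fix $x$. A walk from $s$ to a sink first moves to some $u_{p_r}$. It then moves among the nodes $u_k$, each time directly or through one of the nodes $h_i$, and finally leaves for the sink. By \eqref{T1} and \eqref{T2}, the total weight of one move from $u_k$ to $u_l$ is
\[
S(k,l)=g_n\,\theta_k(y,y',n)-q\,g_d\,\one_{l=k+1},\qquad n=d+l-k-1,
\]
where the first term is omitted if $n\notin[D]$. Conjugating by a diagonal matrix, put $\tilde S(k,l)=g_d^{\,k-l}S(k,l)$. There are three cases as $\varepsilon\to0$.
\begin{itemize}
\item If $l=k+1$, then $n=d$ and $\tilde S(k,l)=\theta_k(y,y',d)-q$.
\item If $l\le k$, then $|\tilde S(k,l)|\le|S(k,l)|\to0$.
\item If $l\ge k+2$, then $n\ge d+1$ and
$|\tilde S(k,l)|\le Q\,\varepsilon^{K^{d+1}-(K-1)K^d}=Q\,\varepsilon^{K^d}\to0$.
\end{itemize}
So $\tilde S$ tends to a nilpotent matrix $S_0$ supported on the superdiagonal. The entry $(\Id-S_0)^{-1}(p_r,l)$ equals $\pi_{r,l}(x)$ for $l\ge p_r$, and equals $0$ for $l<p_r$.

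Since $(\Id-S)^{-1}(k,l)=g_d^{\,l-k}(\Id-\tilde S)^{-1}(k,l)$, formulas \eqref{T2} and \eqref{T3} give
\begin{align*}
H(x)&=\sum_{r=1}^R\sum_{l=1}^K g_d^{\,p_r}\lambda_r(x)\,(\Id-S)^{-1}(p_r,l)\,g_d^{\,K+1-l}\,T^la_l\\
&=g_d^{\,K+1}\sum_{r=1}^R\sum_{l=1}^K\lambda_r(x)\,(\Id-\tilde S)^{-1}(p_r,l)\,T^la_l .
\end{align*}
By \eqref{wdef}, it follows that $g_d^{-K-1}H(x)\to w(x)$. There are finitely many $x$. So, by \eqref{close}, any sufficiently small $\varepsilon$ gives $\|g_d^{-K-1}H(x)-v(x)\|_\infty<1/2$ for all of them.
\end{proof}

For the lower bound we use Warren's theorem \cite[Theorem 3]{W}: \emph{given $M\ge n$ real polynomials in $n$ variables, each of degree at most $\Delta\ge1$, at most $(4e\Delta M/n)^n$ vectors in $\{-1,1\}^M$ occur as their vector of signs at a point of $\mathbb R^n$.}

\begin{proof}[Proof of Theorem~\ref{lower}]
Let $N=\lfloor(1-\delta)\sqrt{2^m\log m}\rfloor$. By adding unreachable states, it suffices to count the strict patterns produced by models on the state space $[N]$ with $z_0=1$. Fix the target sets, for which there are at most $2^{mN}$ choices.

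For $A\subseteq[m]$, let $P_A$ be the restriction of $P$ to the states outside $\bigcup_{i\in A}\Gamma_i$. With $z$ ranging over these states,
\[
\alpha_j(A)=\sum_{n\ge0}\sum_zP_A^{\,n}(1,z)P(z,\Gamma_j)
=\lim_{\beta\uparrow1}\sum_z(\Id-\beta P_A)^{-1}(1,z)\,\beta P(z,\Gamma_j).
\]
For $0<\beta<1$ we have $\det(\Id-\beta P_A)>0$. Suppose that the model produces a strict pattern, and take $\beta$ close to $1$. Then, for all $A$ and all $i<j$ in $A$, the sign of $\alpha_i(A)-\alpha_j(A)$ is the sign at $P'=\beta P$ of
\[
\sum_z\operatorname{adj}(\Id-P'_A)(1,z)\,\big(P'(z,\Gamma_i)-P'(z,\Gamma_j)\big).
\]
These are $M=\binom m22^{m-2}$ polynomials of degree at most $N$ in the $N^2$ entries of $P'$, and $M\ge N^2$ for large $m$. By Warren's theorem, the logarithm of the number of strict patterns with $N(\bs)\le N$ is at most
\[
mN+N^2\log\frac{4eM}{N}=\big((1-\delta)^2+o(1)\big)\,2^{m-1}m\log m .
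\]
On the other hand, almost all subsets of $[m]$ have size $(1/2+o(1))m$, so
\[
\log|\hat\Sigma^{(m)}|=\sum_{k=2}^m\binom mk\log k!=(1+o(1))\,2^{m-1}m\log m .\qedhere
\]
\end{proof}

\section{Discussion and concluding remarks}\label{sec5}

For reliability theory, the results identify what the $2^m$ states of a load-sharing model are needed for. If failures are permanent, at most one of them can be saved in the worst case, even with hidden states (Proposition~\ref{irrev}). If the winning probabilities must be matched exactly, at most a polynomial factor can be saved, even with repairs (Theorem~\ref{exact}). Yet every strict ranking pattern already occurs for the first failures of a repairable system with $O(\sqrt{2^m\log m})$ states. The target sets in our construction are disjoint, so that at most one component is down at any time.

For voting and choice theory, a Markov model describes a population in which each individual browses the alternatives along a random path and takes the first available one. With one state for each alternative this is the Markov chain choice model of \cite{BGG}. Theorems~\ref{upper} and~\ref{lower} give the order of the number of states that the version with hidden states needs in order to display arbitrary strict plurality rankings on all the subsets. Theorem~\ref{exact} shows that it needs almost the square of that number to reproduce every random utility model.

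Three questions remain open. We have not found the best constant in Theorem~\ref{upper}, and we do not know whether the constant $1$ of Theorem~\ref{lower} is attained. The small errors in Steps 1 and 3 may break ties, so when patterns with ties are included we only know that the worst case lies between the orders $\sqrt{2^m\log m}$ and $\sqrt{m2^m}$. Finally, the differences $\alpha_i(A)-\alpha_j(A)$ in our models are extremely small, and we have not studied how large they can be made with a given number of states.

\end{document}
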